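# The Exact Minimax Risk of Low-rank Tensor Regression Down to the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic minimax risk, including its constant, for regression on an order-$d$ tensor of low Tucker rank under Gaussian design, for $d\ge3$. For side length $p$ and rank $r$ with $r^{d-1}=o(p)$, the formula covers every sample size $n\ge(1+\epsilon)m$, where $m$ is the number of degrees of freedom, and every signal strength except one critical value. Zhang, Luo, Raskutti and Yuan obtained the sharp risk $m\sigma^2/n$ for $d=3$, strong signals and $n\gtrsim p^{3/2}r$. We show that the risk $m\sigma^2/(n-m)$ is attainable from $(1+\epsilon)m$ samples, under a necessary and sufficient condition on the signal. With no signal condition the minimax risk is strictly larger, and it grows exponentially in $1/\epsilon$. One explicit estimator is optimal at all these signal strengths. It is not computationally efficient.

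## 1 Introduction

A tensor of low Tucker rank has far fewer degrees of freedom than entries, so it can be estimated from a modest number of linear measurements. The best possible error is well understood up to constant factors. The constant itself matters most when the number of measurements is comparable to the number of degrees of freedom, because the rate then says only that the error is of the order of the noise level.

Zhang, Luo, Raskutti and Yuan [22] obtained a sharp constant for their ISLET procedure. Their theorem needs many more samples than degrees of freedom, and a strong signal. This paper removes both restrictions.

### 1.1 Problem Statement

We observe
$$y_j=\langle X_j,A\rangle+\varepsilon_j,\qquad j=1,\dots,n. \tag{1}$$
The tensors $X_j\in\mathbb R^{p_1\times\cdots\times p_d}$ have i.i.d. $N(0,1)$ entries, and the errors are independent $N(0,\sigma^2)$. The parameter lies in the class $\mathcal A$ of tensors of Tucker rank at most $(r_1,\dots,r_d)$. The ranks and $\sigma$ are known. Put
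$$\bar p_k=p_k-r_k,\qquad m_0=r_1\cdots r_d,\qquad m=m_0+\sum_k\bar p_kr_k .$$
Let $\lambda_k(A)$ be the $r_k$th singular value of the mode-$k$ unfolding of $A$. Define the signal strength and the minimax risk by
$$\beta(A)=\min_k\frac{n\lambda_k^2(A)}{d\,p_k\sigma^2},\qquad R^*(\beta)=\inf_{\widehat A}\ \sup_{A\in\mathcal A:\ \beta(A)\ge\beta}\mathbb E\|\widehat A-A\|^2,$$
where $\|\cdot\|$ is the Hilbert–Schmidt norm. Thus $R^*(0)$ is the minimax risk over all of $\mathcal A$. Neither the norm nor the condition number of $A$ is restricted.

**Condition 1.** The order $d\ge3$ is fixed, $\max_k r_k/p_k\to0$, $m_0=o(m)$, and $m/n\to\gamma\in[0,1)$.

We call the problem *cubic* if $p_k=p$ and $r_k=r$ for all $k$. The two rank requirements then amount to $r^{d-1}=o(p)$.

### 1.2 Our Contributions

For $0\le q<1$ let
$$h(q)=-q-\log(1-q),\qquad L_\gamma(x)=\frac{\log(1+\gamma x)}{\gamma},\qquad \Phi_{\gamma,\beta}(q)=L_\gamma\big(\beta(1-q^d)\big)+h(q),$$
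with $L_0(x)=x$. Let $\beta_*(\gamma)$ be the largest $\beta$ for which $q=0$ minimizes $\Phi_{\gamma,\beta}$. For larger $\beta$ the minimizer $q_{\gamma,\beta}$ is unique. It is the larger root in $(0,1)$ of
$$P_\gamma(q):=dq^{d-2}(1-q)-\gamma(1-q^d)=1/\beta .$$
Lemma 1 in Appendix B proves these facts. Define
$$\rho(\gamma,\beta)=\begin{cases}\beta_*(\gamma),&0\le\beta\le\beta_*(\gamma),\\ \beta\,(1-q_{\gamma,\beta}^d),&\beta_*(\gamma)<\beta<\infty,\\ 1/(1-\gamma),&\beta=\infty.\end{cases}$$
The next statement collects Theorems 5 and 6 and Lemma 1.

**Theorem 1 (Main result).** Assume Condition 1.

(a) In the cubic case, for every finite $\beta\ne\beta_*(\gamma)$,
$$R^*(\beta)=\big(\rho(\gamma,\beta)+o(1)\big)\frac{m\sigma^2}{n}.$$
The upper bound holds for all shapes and is attained by an estimator $\widehat A$ that does not depend on $\beta$.

(b) For all shapes, if $\beta(A)\to\infty$, then
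$$\mathbb E\|\widehat A-A\|^2\le(1+o(1))\frac{m\sigma^2}{n-m}.$$
In the cubic case no finite lower bound on $\beta(A)$ suffices for this, whatever the estimator.

(c) The constant $\rho(\gamma,0)=\beta_*(\gamma)$ of the whole class satisfies $(1-\gamma)\log\beta_*(\gamma)\to\log d-1$ as $\gamma\uparrow1$.

This improves both halves of the optimality theorem in [22].

First, Theorem 4 of [22] treats $d=3$ and requires $n\gtrsim p^{3/2}r$ and $\beta(A)\gtrsim\sqrt p$. Its sharp form also restricts the condition number and the ratio $\|A\|/\sigma$. Part (b) needs only $n\ge(1+\epsilon)m$ and $\beta(A)\to\infty$. It matches the lower bound $m\sigma^2/(n-m-1)$ of [22, Theorem 5] throughout this range.

Second, that lower bound is stated for the whole class, and part (a) shows that it is not tight there. Evaluating the formula for $d=3$ gives the following approximate values.

| $m/n$ | Lower bound of [22] | Minimax risk $R^*(0)$ |
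|---|---|---|
| $\to0$ | $m\sigma^2/n$ | $1.46\,m\sigma^2/n$ |
| $0.5$ | $\sigma^2$ | $1.82\,\sigma^2$ |
| $0.9$ | $9\,\sigma^2$ | $51\,\sigma^2$ |

At $n=(1+\epsilon)m$ the earlier bound tends to $\sigma^2/\epsilon$. By part (c), the true limit is $\sigma^2(d/e)^{(1+o(1))/\epsilon}$ as $\epsilon\downarrow0$.

The improvement is statistical. ISLET is fast and our estimator is not. Low-degree evidence [10] indicates that polynomial time requires about $p^{d/2}$ samples, so no fast method is expected when $n\asymp m$.

### 1.3 Related Literature

Later work on model (1) includes gradient methods [7, 17], Riemannian methods [10] and inference [20]. Luo and Zhang [10] show that rank-constrained least squares has error $O(m\sigma^2/n)$ once $n\ge Cm$, with unspecified constants. For matrix denoising, Donoho and Gavish [5] found the exact minimax risk of singular value thresholding. We know of no earlier determination of the minimax risk in (1) when $n\asymp m$.

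Exact Bayes risks are known for spiked tensors of fixed rank with a given prior [4, 9, 16]. Reeves [13] allows slowly growing rank at order two. The number $\beta_*(0)$ is the squared detection threshold of spherical tensor PCA found by Jagannath, Lopatto and Miolane [8]. For linear regression with i.i.d. coefficients, the replica formula was proved in [2, 14], and Wu and Verdú [19] studied its worst case over the noise level. A minimax theorem for (1) must in addition handle an unknown core of unbounded size and identify the hardest core.

Several of our tools come from these works. Lemma 4 follows the sample-by-sample analysis of Reeves and Pfister [14] and the adaptive interpolation of Barbier and Macris [1]. Lemma 5 is a growing-rank version, for Haar factors, of the formula of Chen, Mourrat and Xia [4], and it too rests on convexity of the free energy. Converting an information bound into a risk bound by averaging Bayes rules is an idea found in Yang and Barron [21].

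### 1.4 Organization

Section 2 describes the estimator. Section 3 reduces its risk to a variational problem and bounds the solution. Section 4 gives the minimax bounds, and Section 5 lists what remains open. Proofs are in Appendix A and technical lemmas in Appendix B.

## 2 Our Procedure

### 2.1 Notation and Preliminaries

By rescaling, we take $\sigma=1$ in the construction and in the proofs. We write $\mathcal M_k$ for the mode-$k$ unfolding, and $[\![S;U_k]\!]$ for the tensor obtained by applying $U_k$ to mode $k$ of $S$ for every $k$. The set of $p\times r$ matrices with orthonormal columns is $\mathbb O_{p,r}$, and $\oplus$ denotes a block diagonal sum. The letter $Z$, with or without marks, is an independent standard Gaussian array. Unless stated otherwise, constants $C,c$ depend only on $d$ and $\gamma$.

Let a random tensor $\theta$ play the role of $A$ in (1), and let $\mathcal D_j$ be the first $j$ samples. We call $W_t=\sqrt t\,\theta+Z$ a *direct observation of precision $t$*. Set
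$$F_\theta(j,t)=2I(\theta;\mathcal D_j,W_t),\qquad D_\theta(j,t)=\mathbb E\big\|\theta-\mathbb E[\theta\mid\mathcal D_j,W_t]\big\|^2,$$
where $I$ is mutual information. We use two known facts, for distributions with all moments finite.

**(F1)** [6, 11, 15] The map $M\mapsto2I(\theta;M^{1/2}\theta+Z)$ is concave and continuously differentiable on the positive semidefinite cone. Its gradient is $\mathbb E\Sigma$, where $\Sigma$ is the posterior covariance. Along $M=tI$ its second derivative is $-\mathbb E\|\Sigma\|^2$. Conditioning on $\mathcal D_j$ gives $\partial_tF_\theta=D_\theta$ and $\partial_tD_\theta=-\mathbb E\|\Sigma\|^2$.

**(F2)** [3, 18] Let $P_{\nu,t}$ be the law of $W_t$ when $\theta\sim\nu$, and let $b_{\nu,t}(w)=\mathbb E[\theta\mid W_t=w]$. For every fixed $A$,
$$\int_0^u\mathbb E\|b_{\nu,t}(\sqrt tA+Z)-A\|^2\,dt=2\,\mathrm{KL}\big(N(\sqrt uA,I)\,\|\,P_{\nu,u}\big).$$

### 2.2 Low-rank Tensor Recovery by Exponential Weights

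Choose $0<\eta\le(1-\gamma)/2$ and set
$$n_2=\lceil\eta n\rceil,\quad n_1=n-n_2,\quad u=\eta^6n,\quad \tau^2=\frac{\sqrt{m/m_0}}n,\quad R^2=\frac m{\eta n}.$$

**Step 1 (Locating the core).** Let $\check A=[\![\check S;\check U_k]\!]$, with $\check U_k\in\mathbb O_{p_k,r_k}$, be a least squares estimator over $\mathcal A$ computed from $\mathcal D_{n_1}$.

**Step 2 (Weighting the factors).** For a core $S'$, let $\nu_{S'}$ be the law of $[\![S';U_k]\!]$ when $(U_1,\dots,U_d)$ has density proportional to
$$\exp\Big\{-\frac12\sum_{j\le n_1}\big(y_j-\langle X_j,[\![S';U_k]\!]\rangle\big)^2\Big\}$$
with respect to Haar measure on $\prod_k\mathbb O_{p_k,r_k}$. Let $\nu$ be the average of $\nu_{S'}$ over $S'\sim N(\check S,\tau^2I)$.

**Step 3 (Combining with the remaining samples).** For $j>n_1$ put $e_j=y_j-\langle X_j,\check A\rangle$, and form
$$\widetilde W_t=\sqrt t\Big(\check A+\frac1{n_2}\sum_{j>n_1}e_jX_j\Big)+\Big(1-\frac{t\|e\|^2}{n_2^2}\Big)_+^{1/2}Z .$$
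Project $b_{\nu,t}(\widetilde W_t)$ onto the ball of radius $R$ around $\check A$. The estimator $\widehat A$ is the average of this projection over $Z$ and over $t$ uniform on $[0,u]$.

**Remark 1.** Steps 1 and 2 use the same samples. When $n\asymp m$, a pilot estimate with bounded risk consumes a constant fraction of the data, and discarding that fraction would change the constant.

## 3 Oracle Inequalities

### 3.1 Comparison with an Oracle That Knows the Core

**Theorem 2 (Oracle inequality).** Assume Condition 1 and fix $\eta$. For $A\in\mathcal A$ with core $S$, let $\theta=[\![S;U_k]\!]$ with independent Haar factors $U_k$. Uniformly in $A$,
$$\mathbb E\|\widehat A-A\|^2\le\frac{F_\theta(n_1,u)-F_\theta(n_1,0)}u+(C\eta+o(1))\frac mn .$$

*Proof.* See Appendix A.1.

### 3.2 A Variational Formula and Its Worst Case

The norm of $\theta$ is unbounded. We will subtract from it a nearby tensor in $\mathcal A$, which leaves a bounded tensor with $r_k$ known and $r_k$ unknown directions in mode $k$. Accordingly, for $T\in\mathbb R^{2r_1\times\cdots\times2r_d}$ let
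$$B=[\![T;I_{r_k}\oplus V_k]\!],\qquad V_k\text{ independent and Haar on }\mathbb O_{\bar p_k,r_k}. \tag{2}$$
For tuples $Q$ of $r_k\times r_k$ matrices with $0\preceq Q_k\prec I$, put
$$\xi(Q)=\langle T,[\![T;I\oplus Q_k]\!]\rangle,\qquad\mathcal E(Q)=\|T\|^2-\xi(Q),\qquad H(Q)=\sum_k\bar p_k\operatorname{tr}h(Q_k).$$

**Theorem 3 (Information formula).** Assume Condition 1 and fix $K$. Uniformly over $\|T\|^2\le Km/n$ and $0\le u\le n$,
$$F_B(n,u)=\min_Q\big\{n\log(1+\mathcal E(Q))+u\,\mathcal E(Q)+H(Q)\big\}+o(m).$$

*Proof.* Let $\psi(s)=s-1-\log s$. Lemma 4 gives
$$F_B(n,u)=\min_{0<s\le1}\{F_B(0,u+ns)+n\psi(s)\}+o(m).$$
Apply Lemma 5 to $\sqrt{u+ns}\,T$, and use $\min_{0<s\le1}\{sx+\psi(s)\}=\log(1+x)$ for $x\ge0$. ∎

The next result is deterministic and holds for every core.

**Theorem 4 (Worst core).** Let $n>m$ and $T=[\![S;\binom{J_k}{\Lambda_k}]\!]-T_0$. Here $\Lambda_k\succ0$, $J_k^\top J_k+\Lambda_k^2=I$, and $T_0$ vanishes outside the leading $r_1\times\cdots\times r_d$ block. Suppose $n\lambda_k^2(S)\ge\beta dp_k$ for all $k$. Then every minimizer $Q$ of $n\log(1+\mathcal E(Q))+H(Q)$ satisfies
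$$\mathcal E(Q)\le\rho(m/n,\beta)\,m/n.$$

*Proof.* See Appendix A.2. The main step shows that, starting from any $Q$, one can reduce $\mathcal E$ by the factor $1-q^d$ while adding at most $m\,h(q)$ to $H$.

## 4 Minimax Risk of Low-rank Tensor Regression

**Theorem 5 (Upper bound).** Assume Condition 1. There is a sequence $\eta\to0$, depending only on the dimensions, ranks and sample sizes, such that whenever $\beta_n\to\beta\in[0,\infty]$,
$$\limsup\ \frac n{m\sigma^2}\sup_{A\in\mathcal A:\ \beta(A)\ge\beta_n}\mathbb E\|\widehat A-A\|^2\le\rho(\gamma,\beta).$$

*Proof.* See Appendix A.3. We give the oracle of Theorem 2 a weak direct observation. It adds little information, but it localizes $\theta$ so that Theorems 3 and 4 apply.

**Theorem 6 (Minimax lower bound).** Assume Condition 1 in the cubic case. For every finite $\beta\ne\beta_*(\gamma)$,
$$\liminf\frac n{m\sigma^2}R^*(\beta)\ge\rho(\gamma,\beta).$$

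*Proof.* See Appendix A.4. The least favorable priors have a diagonal core with equal entries and Haar factors.

**Remark 2.** For strong signals, passing from $\gamma=0$ to $\gamma>0$ turns the constant $1$ into $1/(1-\gamma)$, as if the estimation error were added to the noise variance. The same rule applied to the whole class would give $\beta_*(0)/(1-\gamma\beta_*(0))$, which for $d=3$ diverges at $n\approx1.46m$. That rule is false here, since $\beta_*(\gamma)$ is finite for all $\gamma<1$.

## 5 Discussion

For cubic tensors with $r^{d-1}=o(p)$, the limiting normalized risk is an explicit function of $m/n$ and the signal strength. It is constant up to $\beta_*(\gamma)$, jumps down there, and then decreases to the value of linear regression with $m$ coefficients.

Our results do not cover large cores, with $m_0$ comparable to $m$, or the sparse model; [22] allows both. For unequal shapes and finite $\beta$ we prove only the upper bound. The behavior exactly at $\beta=\beta_*(\gamma)$ also remains open.

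## Appendix A. Proofs

### A.1 Proof of Theorem 2

Write $\mathcal D=\mathcal D_{n_1}$ and $\Delta=A-\check A$. Since $\lim m/n_1\le2\gamma/(1+\gamma)<1$, Lemma 2 gives $\mathbb E\|\Delta\|^4\le C(m/n)^2$.

**Step 1: $\widetilde W_t$ imitates a direct observation.** Put $s^2=1+\|\Delta\|^2$ and $\chi=\|e\|^2/(n_2s^2)$. Given $\mathcal D$, the variable $n_2\chi$ is $\chi^2_{n_2}$. Given also $e$, the held-out $X_j$ are independent with laws $N(e_j\Delta/s^2,\ I-\Delta\otimes\Delta/s^2)$. Hence, when $t\chi s^2\le n_2$,
$$\widetilde W_t\mid\mathcal D,e\ \sim\ N\Big(\sqrt tA+\sqrt t(\chi-1)\Delta,\ \ I-\frac{t\chi}{n_2}\Delta\otimes\Delta\Big).$$
This law differs from $N(\sqrt tA,I)$ in one direction only. Their total variation distance is at most
$$C\big(\sqrt t\,|\chi-1|\,\|\Delta\|+t\chi s^2/n_2\big),$$
and this bound is trivially valid when $t\chi s^2>n_2$. If $\|\Delta\|\le R$ and $t\le u$, its mean given $\mathcal D$ is at most $C\eta^2$.

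On $\{\|\Delta\|\le R\}$ the projection does not increase the loss and caps it at $4R^2$. On the complement the loss is at most $4\|\Delta\|^4/R^2$. Jensen's inequality and (F2) therefore give
$$\mathbb E\|\widehat A-A\|^2\le\frac2u\,\mathbb E\,\mathrm{KL}\big(N(\sqrt uA,I)\,\|\,P_{\nu,u}\big)+C\eta\frac mn. \tag{3}$$

**Step 2: aligning the cores.** Let $A=[\![S;U_k^*]\!]$. The measure $\nu$ is unchanged if the modes of $\check S$ are rotated. By polar decomposition we may thus assume that $N_k=\check U_k^\top U_k^*$ is symmetric with $0\preceq N_k\preceq I$. Then $\|\check S-[\![S;N_k]\!]\|\le\|\Delta\|$. Since $(I-N_k)^2\preceq I-N_k^2$,
$$\|(I-N_k)\mathcal M_k(S)\|\le\|(I-\check U_k\check U_k^\top)\mathcal M_k(A)\|\le\|\Delta\|.$$
Telescoping over the modes yields $\|\check S-S\|\le(d+1)\|\Delta\|$.

**Step 3: the cost of not knowing the core.** By the chain rule and data processing, the divergence in (3) is at most
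$$\frac{\|\check S-S\|^2}{2\tau^2}+\mathbb E_{S'\sim N(S,\tau^2I)}\,\mathrm{KL}\big(N(\sqrt uA,I)\,\|\,P_{\nu_{S'},u}\big).$$
Let $\mathbb P_{S'}$ be the law of $(\mathcal D,W_u)$ under core $S'$ and Haar factors. Then $P_{\nu_{S'},u}=\mathbb P_{S'}(W_u\in\cdot\mid\mathcal D)$.

Fix $S'$. By rotation invariance, the mean over $\mathcal D$ of the last divergence does not depend on the factors of $A$. Averaging over Haar factors shows that it equals
$$I(\theta;W_u\mid\mathcal D)+\mathbb E\,\mathrm{KL}\big(\mathbb P_S(\cdot\mid\mathcal D)\,\|\,\mathbb P_{S'}(\cdot\mid\mathcal D)\big).$$
The second term is at most $\mathrm{KL}(\mathbb P_S\|\mathbb P_{S'})$. Using the same factors under both laws bounds this by $\frac12(n_1+u)\|S-S'\|^2$. So the expected divergence in (3) is at most
$$I(\theta;W_u\mid\mathcal D)+\frac{Cm}{n\tau^2}+nm_0\tau^2=I(\theta;W_u\mid\mathcal D)+O(\sqrt{mm_0}).$$
Finally, $2I(\theta;W_u\mid\mathcal D)=F_\theta(n_1,u)-F_\theta(n_1,0)$ and $m_0=o(m)$. ∎

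### A.2 Proof of Theorem 4

Write $\gamma=m/n$, $L=L_\gamma$ and $E=\mathcal E(Q)/\gamma$. The objective is then $mL(E)+H(Q)$.

**Step 1: a family of competitors.** Put $R_k=I-\Lambda_k(I-Q_k)\Lambda_k$, so that $0\preceq R_k\prec I$. The leading block of $T$ does not contribute to $\mathcal E$. Hence $\mathcal E(Q)=\|S\|^2-\langle S,[\![S;R_k]\!]\rangle$. Work in eigenbases of the $R_k$, with eigenvalues $x_{ki}$. Then
$$E=\frac nm\sum_{\mathbf i}S_{\mathbf i}^2\Big(1-\prod_kx_{ki_k}\Big),\qquad\frac nm\sum_{\mathbf i:\,i_k=i}S_{\mathbf i}^2\ge\frac{\beta dp_k}m. \tag{4}$$
Let $w_{ki}=1-x_{ki}^d$ and $\tilde h(w)=h((1-w)^{1/d})$. Write $\operatorname{Av}f=m^{-1}\sum_k\bar p_k\sum_if(w_{ki})$. The total weight in this sum is at most one.

Given $\alpha,w_*\in(0,1]$, replace each $w$ by $w'=\min(\alpha w,w_*)$. This defines matrices $R_k\preceq R_k'\prec I$ and a feasible competitor
$$Q_k'=Q_k+\Lambda_k^{-1}(R_k'-R_k)\Lambda_k^{-1}.$$
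Because $\Lambda_k^{-2}\succeq I$,
$$\operatorname{tr}h(Q_k')-\operatorname{tr}h(Q_k)=\log\frac{\det(I-R_k)}{\det(I-R_k')}-\operatorname{tr}\Lambda_k^{-2}(R_k'-R_k)\le\operatorname{tr}h(R_k')-\operatorname{tr}h(R_k).$$
With $E'=\mathcal E(Q')/\gamma$, minimality of $Q$ gives
$$L(E)\le L(E')+\operatorname{Av}[\tilde h(w')-\tilde h(w)]. \tag{5}$$

We claim that
$$E'\le\alpha E-\beta\operatorname{Av}[\alpha w-w']. \tag{6}$$
First replace each $x$ by $z=(1-\alpha+\alpha x^d)^{1/d}$. Hölder's inequality gives $\prod_kz_k\ge1-\alpha+\alpha\prod_kx_k$, so $E$ becomes at most $\alpha E$. If $w_*<1$, next replace $z$ by $x'=\max(z,q)$, where $q^d=1-w_*$. By the AM–GM inequality,
$$\prod_kx_k'-\prod_kz_k\ge q^d\Big(1-\frac1d\sum_k(z_k/x_k')^d\Big)=\frac1d\sum_k(q^d-z_k^d)_+ .$$
Since $(q^d-z^d)_+=\alpha w-w'$, the second part of (4) proves (6).

**Step 2: arbitrary signals.** Take $w_*=1$ and $\alpha=1-q^d$, for any $q\in[0,1)$. By Lemma 1(iii), $\tilde h(\alpha w)-\tilde h(w)\le\tilde h(\alpha)=h(q)$. Then (5) and (6) give
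$$L(E)\le L\big((1-q^d)E\big)+h(q).$$
So $0$ minimizes $\Phi_{\gamma,E}$, which means $E\le\beta_*(\gamma)$.

**Step 3: $\beta>\beta_*(\gamma)$.** Let $w_*=1-q_{\gamma,\beta}^d$. This is the unique minimizer of $L(\beta w)+\tilde h(w)$ on $(0,1]$. Put $E_*=\beta w_*$ and suppose $E>E_*$. Set $s=L'(E)$, $s_*=L'(E_*)$ and $\alpha=s/s_*<1$. Both $xL'(x)$ and $L(x)-xL'(x)$ are strictly increasing. Together with Step 2, this gives
$$\frac{w_*}\alpha\le\frac E\beta<1,\qquad \zeta:=[L(E)-sE]-[L(E_*)-s_*E_*]>0 .$$
Insert the tangent bound $L(E')\le L(E_*)+s_*(E'-E_*)$ and (6) into (5). The result is $\zeta\le\operatorname{Av}G$, where
$$G(w)=\beta s_*w'+\tilde h(w')-\beta sw-\tilde h(w).$$

For $w\ge w_*/\alpha$ we have $w'=w_*\neq w$. The tangent bound $L(\beta w)\le L(E)+s(\beta w-E)$ gives
$$G(w)\le\zeta+[L(\beta w_*)+\tilde h(w_*)]-[L(\beta w)+\tilde h(w)]<\zeta .$$
For $w\le w_*/\alpha$, Lemma 1(iii) gives $G(w)=\tilde h(\alpha w)-\tilde h(w)\le G(w_*/\alpha)<\zeta$. Thus $\operatorname{Av}G<\zeta$, a contradiction. ∎

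### A.3 Proof of Theorem 5

Fix $\eta$ and put $\epsilon=\eta^7$. Let $\theta=[\![S;U_k]\!]$ be as in Theorem 2, and write $\mathcal D=\mathcal D_{n_1}$.

**Step 1: localization.** Let $W^0=\sqrt{\epsilon n}\,\theta+Z^0$. Let $A^0$ be a nearest point of $\mathcal A$ to $W^0/\sqrt{\epsilon n}$, with factors $U_k^0\in\mathbb O_{p_k,r_k}$, and put $\Omega=(A^0,U_1^0,\dots,U_d^0)$. We make this selection equivariant by applying independent Haar rotations to the modes before selecting and undoing them afterwards. The joint law of $((U_k),\Omega)$ is then invariant under $\prod_kO(p_k)$. By Lemma 2,
$$\mathbb E\|\theta-A^0\|^4\le C\big(m/(\epsilon n)\big)^2 .$$

Complete $U_k^0$ to an orthogonal matrix $[U_k^0,U_{k\perp}^0]$, as a function of $\Omega$. Put
$$J_k=U_k^{0\top}U_k,\qquad \Lambda_k=(I-J_k^\top J_k)^{1/2},\qquad U_{k\perp}^{0\top}U_k=V_k\Lambda_k .$$
Given $\Omega$, the factors $U_k$ have a density with respect to Haar measure, so $\Lambda_k\succ0$ almost surely. Their conditional law is also invariant under the rotations that fix every $U_k^0$. Hence the $V_k$ are independent and Haar, and independent of $(\Omega,J)$.

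In the new bases, $\theta-A^0$ therefore has the form (2). The tensor $T$ is as in Theorem 4, is a function of $(\Omega,J)$, and has norm $\|\theta-A^0\|$.

**Step 2: the cost of localization.** By the chain rule,
$$I(\theta;W_u\mid\mathcal D)\le I(\Omega;W_u\mid\mathcal D)+I(J;W_u\mid\mathcal D,\Omega)+I(\theta;W_u\mid\mathcal D,\Omega,J). \tag{7}$$
By data processing, (F1) and Lemma 2, the first term is at most
$$I(W^0;\theta\mid\mathcal D)\le\tfrac12\epsilon nD_\theta(n_1,0)\le C\epsilon m .$$

Since $V$ is independent of $(\Omega,J)$, the second term is at most $I(J;\mathcal D,W_u\mid\Omega,V)$. Given $\Omega$, $V$ and the design, the observations form a linear Gaussian channel whose input $T$ has dimension $m_1=2^dm_0$. The mean signal energy is $(n_1+u)\mathbb E\|T\|^2\le Cm/\epsilon$. The Gaussian capacity bound shows that the second term is at most
$$\tfrac12m_1\log\big(1+Cm/(\epsilon m_1)\big)=o(m).$$

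**Step 3: the main term.** Twice the last term of (7) is the mean over $T$ of $F_B(n_1,u)-F_B(n_1,0)$. Suppose first that $\|T\|^2\le\epsilon^{-3}m/n$. Apply Theorem 3 with sample size $n_1$, and evaluate the objective for $u$ at a minimizer for $u=0$. Theorem 4 then bounds the difference by
$$u\,\frac m{n_1}\,\rho\Big(\frac m{n_1},\frac{n_1}n\beta(A)\Big)+o(m).$$
For all other $T$ the difference is at most $u\|T\|^2$. By the fourth moment bound, these $T$ contribute at most $C\epsilon um/n$.

Divide by $u=\eta^6n$ and apply Theorem 2. Uniformly in $A$,
$$\frac nm\,\mathbb E\|\widehat A-A\|^2\le\frac n{n_1}\,\rho\Big(\frac m{n_1},\frac{n_1}n\beta(A)\Big)+C\eta+o(1).$$
The last two terms vanish if $\eta\to0$ slowly enough. By Lemma 1(ii), $\rho$ is nonincreasing in $\beta$ and upper semicontinuous, and the theorem follows. ∎

### A.4 Proof of Theorem 6

Fix $b>\beta$ with $b\ne\beta_*(\gamma)$. Use the prior (2), with $T$ zero except for the $r$ diagonal entries of its trailing block, each equal to $\sqrt{bd\bar p/n}$. Then $B\in\mathcal A$ and $\beta(B)\to b$. So eventually $R^*(\beta)\ge D_B(n,0)$.

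In eigenbases of the $Q_k$, every slice of the trailing block has squared norm $\|T\|^2/r$. By AM–GM, $\xi(Q)$ is at most $\|T\|^2$ times the mean of $x^d$ over the $dr$ eigenvalues $x$ of the $Q_k$. Equality holds when $Q_k=qI$ for all $k$. By concavity of the logarithm, the minimum in Theorem 3 is attained at such a scalar tuple. Since $d\bar pr/m\to1$, for $0\le\epsilon\le1$ we obtain
$$\frac{F_B(n,\epsilon n)}m\to\Psi(\epsilon):=\min_q\big\{\Phi_{\gamma,b}(q)+\epsilon b(1-q^d)\big\}.$$
Let $q_\epsilon$ be a minimizer. By (F1),
$$\liminf\frac nmD_B(n,0)\ge\frac{\Psi(\epsilon)-\Psi(0)}\epsilon\ge b(1-q_\epsilon^d).$$
As $\epsilon\downarrow0$, $q_\epsilon$ tends to the unique minimizer of $\Phi_{\gamma,b}$. The right side thus tends to $b$ if $b<\beta_*(\gamma)$, and to $\rho(\gamma,b)$ otherwise. Let $b\uparrow\beta_*(\gamma)$ when $\beta<\beta_*(\gamma)$, and let $b\downarrow\beta$ when $\beta>\beta_*(\gamma)$. ∎

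## Appendix B. Technical Lemmas

**Lemma 1 (The scalar problem).** Let $d\ge3$.

(i) $\beta_*$ is finite and continuous on $[0,1)$. The unique minimizer of $\Phi_{\gamma,\beta}$ is $0$ if $\beta<\beta_*(\gamma)$, and is the larger root of $P_\gamma=1/\beta$ if $\beta>\beta_*(\gamma)$.

(ii) On $[0,1)\times[0,\infty]$, $\rho$ is upper semicontinuous, continuous off the curve $\beta=\beta_*(\gamma)$, and nonincreasing in $\beta$. For finite $\beta$ it exceeds $1/(1-\gamma)$.

(iii) For $0<\alpha\le1$, the function $\tilde h(\alpha w)-\tilde h(w)$ is nondecreasing on $(0,1]$.

(iv) $(1-\gamma)\log\beta_*(\gamma)\to\log d-1$ as $\gamma\uparrow1$.

*Proof.* Put $\ell(q)=-\log(1-q^d)$ and
$$g(q)=\frac{h'(q)}{\ell'(q)}=\frac{1-q^d}{dq^{d-2}(1-q)}=\frac{q+1+q^{-1}+\cdots+q^{2-d}}d .$$
Since $d\ge3$, $g$ is strictly decreasing on $(0,1]$, with $g(1)=1$. So $h$ is a concave function of $\ell=-\log w$, which proves (iii).

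The inequality $\Phi_{\gamma,\beta}(0)\le\Phi_{\gamma,\beta}(q)$ is equivalent to
$$\frac\beta{1+\gamma\beta}\le q^{-d}\int_0^{h(q)}e^{-\gamma v}\,dv .$$
Let $a(\gamma)$ be the infimum of the right side over $q$. For $q$ near $1$ we have $\gamma h<\ell$, so $\gamma a(\gamma)<1$. Hence $\beta_*=a/(1-\gamma a)$ is finite, and for $\beta<\beta_*$ the inequality is strict for all $q>0$. The function $a$ is nonincreasing and $\gamma a$ is nondecreasing, so $a$ is continuous for $\gamma>0$. Continuity at $0$ follows from monotone convergence and compactness of $[0,1]$.

On $(0,1)$, $\Phi_{\gamma,\beta}'$ has the sign of $1-\beta P_\gamma$. We have $P_\gamma(0)=-\gamma$ and $P_\gamma(1)=0$. The derivative
$$P_\gamma'(q)=dq^{d-3}\big(\gamma q^2-(d-1)q+d-2\big)$$
changes sign exactly once on $(0,1)$, from positive to negative. If $\beta>\beta_*$, then $0$ is not a minimizer, so $\Phi'_{\gamma,\beta}$ has sign pattern $+,-,+$. This proves (i).

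The larger root is simple, depends continuously on $(\gamma,1/\beta)$, and increases to $1$ as $\beta\to\infty$. At this root $\rho=1/(1/g(q)-\gamma)$, which decreases strictly to $1/(1-\gamma)$. The limit of $\rho=\beta(1-q^d)$ as $\beta\downarrow\beta_*$ is less than $\beta_*$. This proves (ii).

For (iv), solving $\Phi_{\gamma,\beta}(q)<\Phi_{\gamma,\beta}(0)$ for $\beta$ gives
$$\gamma\beta_*(\gamma)=\inf_{q:\ \ell>\gamma h}\frac{e^{\gamma h}-1}{1-e^{\gamma h-\ell}} .$$
The ratio $h/\ell$ decreases strictly to $1$, and $h-\ell$ increases to $\log d-1$. As $\gamma\uparrow1$, the constraint therefore forces $q\to1$ and $(1-\gamma)h>h-\ell=\log d-1-o(1)$. This gives the lower bound. For the upper bound choose $q$ with $h=1+(\log d-1)/(1-\gamma)$, so that $\ell-\gamma h\ge1-\gamma$. ∎

**Lemma 2 (Crude risk bounds).** Assume Condition 1. Eventually, for every $A\in\mathcal A$, a least squares estimator from $n$ samples exists almost surely and satisfies $\mathbb E\|\check A-A\|^4\le C(m/n)^2$. The constant depends only on $d$ and on an upper bound below $1$ for $\gamma$. A nearest point $A^0\in\mathcal A$ to $A+Z/\sqrt t$ satisfies $\mathbb E\|A^0-A\|^4\le C(m/t)^2$.

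*Proof.* Let $A=[\![S;U_k]\!]$. Every normalized difference between another element of $\mathcal A$ and $A$ lies in
$$\mathcal K=\big\{[\![T;[U_k,U_{k\perp}V_k]]\!]:\ \|T\|=1,\ V_k\in\mathbb O_{\bar p_k,r_k}\big\}.$$
As in [12], cover $T$ in Euclidean norm and each $V_k$ in operator norm. This gives a $v$-net of $\mathcal K$ of size $(C/v)^{m'}$, where
$$m'=2^dm_0+\sum_k\bar p_kr_k=(1+o(1))m.$$
Let $\mathcal K'$ be the set of unit tensors of Tucker rank at most $(3r_1,\dots,3r_d)$. It contains $\mathcal K$ and all normalized differences of elements of $\mathcal K$, and it has nets of size $(C/v)^{Cm}$. By Dudley's bound and Gaussian concentration, $\omega(Z)=\sup_{M\in\mathcal K'}\langle Z,M\rangle$ satisfies $\mathbb E\,\omega(Z)^8\le Cm^4$. The last claim of the lemma follows from $\|A^0-A\|\le2\omega(Z)/\sqrt t$.

Let $X$ be the design operator, and put
$$\kappa_-=\inf_{M\in\mathcal K}\|XM\|/\sqrt n,\qquad\kappa_+=\sup_{M\in\mathcal K'}\|XM\|/\sqrt n .$$
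Chevet's inequality and concentration give $\mathbb P(\kappa_+>x)\le e^{-cnx^2}$ for $x\ge C$. Choose $\alpha>0$ such that eventually $(1+\alpha)m'\le(1-\alpha)n$. If $\kappa_-\le v$ and $\kappa_+\le v^{-\alpha}$, some point $M$ of a $v^{1+\alpha}$-net of $\mathcal K$ has $\|XM\|\le2v\sqrt n$. For a single point this has probability at most $(Cv)^n$. So for $v$ below a constant,
$$\mathbb P(\kappa_-\le v)\le(Cv^\alpha)^n+\exp(-cnv^{-2\alpha}).$$
Thus $\mathbb E\kappa_-^{-16}\le C$. In particular the residual sum of squares is almost surely coercive on the closed set $\mathcal A$, so a minimizer exists. It satisfies
$$\|\check A-A\|\le\frac{2\,\omega(X^\top\varepsilon)}{n\kappa_-^2}.$$
Since $X^\top\varepsilon$ has the law of $\|\varepsilon\|Z$, the Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 3 (Continuity of information).** Put $\mathcal I(\theta)=2I(\theta;\theta+Z)$. For jointly distributed $\theta,\theta'$ with finite moments,
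$$\big|\mathcal I(\theta)^{1/2}-\mathcal I(\theta')^{1/2}\big|\le(\mathbb E\|\theta-\theta'\|^2)^{1/2}.$$

*Proof.* For $0<a<1$, write $\theta+Z$ as the sum of $\theta'+\sqrt{1-a}\,Z_1$ and $\theta-\theta'+\sqrt a\,Z_2$. Data processing, subadditivity over channels with independent noise, and (F1) give
$$\mathcal I(\theta)\le\frac{\mathcal I(\theta')}{1-a}+\frac{\mathbb E\|\theta-\theta'\|^2}a.$$
Optimize over $a$, and then exchange $\theta$ and $\theta'$. ∎

**Lemma 4 (From regression to direct observations).** Let $\theta$ be uniform on an orbit of a compact group of orthogonal maps. Suppose $a=\|\theta\|^2\le Km/n$, $1\le m\le n$ and $0\le u\le n$. Then, with $\psi(s)=s-1-\log s$,
$$F_\theta(n,u)=\min_{0<s\le1}\{F_\theta(0,u+ns)+n\psi(s)\}+O_K(m^{7/8}).$$

*Proof.* We drop the subscript $\theta$, and constants depend on $K$. For $j<n$ define
$$\operatorname{err}(j,t)=\log(1+D(j,t))-[F(j+1,t)-F(j,t)].$$
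Steps 1 and 2 show that
$$\operatorname{err}\ge0,\qquad\int_0^{3n}\operatorname{err}(j,t)\,dt\le Cm^{3/4}. \tag{8}$$

**Step 1: one more sample.** Let $\mathcal F=(\mathcal D_j,W_t)$ and $\Delta=\theta-\mathbb E[\theta\mid\mathcal F]$, and let $\Sigma$ be the posterior covariance. Center the next response as $y=\langle x,\Delta\rangle+\varepsilon$. Writing $\mathsf h$ for differential entropy,
$$F(j+1,t)-F(j,t)=2\mathsf h(y\mid x,\mathcal F)-\log(2\pi e).$$
Since $\operatorname{Var}y=1+D(j,t)$, we get $\operatorname{err}\ge0$. Also $\mathsf h(y\mid x,\mathcal F)\ge\mathsf h(y\mid\theta,\mathcal F)-I(x;y\mid\mathcal F)$, and $y$ is $N(0,1+\|\Delta\|^2)$ given $(\theta,\mathcal F)$. Hence
$$\operatorname{err}(j,t)\le\mathbb E\big(D(j,t)-\|\Delta\|^2\big)_++2I(x;y\mid\mathcal F). \tag{9}$$

Let $\varphi$ be the standard Gaussian density and $f$ the density of $y$ given $(x,\mathcal F)$. Put $\zeta=\nabla_x\log f=\mathbb E[\varepsilon\Delta\mid x,y,\mathcal F]$. The Gaussian logarithmic Sobolev inequality, applied to the law of $x$ given $(y,\mathcal F)$, gives $2I(x;y\mid\mathcal F)\le\mathbb E\|\zeta\|^2$.

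For fixed $(x,y)$, the gradient $\nabla_xf$ is the average of $\varepsilon\varphi(\varepsilon)\Delta$ over the law of $\Delta$ given $\mathcal F$, with $\varepsilon=y-\langle x,\Delta\rangle$. Since $\varepsilon^2\varphi(\varepsilon)\le1$, Cauchy–Schwarz gives $\|\nabla_xf\|^2\le\|\Sigma\|f$. Therefore
$$\int\|\zeta\|^2f\,dy\le\|\Sigma\|^{1/2}\int\|\zeta\|\sqrt f\,dy\le\Big(\pi\|\Sigma\|\int(1+y^2)\|\zeta\|^2f\,dy\Big)^{1/2}.$$
As $\|\Delta\|^2\le4a\le4K$, we have $\mathbb E(1+y^2)\|\zeta\|^2\le Ca$. By (F1),
$$2I(x;y\mid\mathcal F)\le C\sqrt a\,(-\partial_tD)^{1/4}.$$
By Hölder's inequality, this integrates over $[0,3n]$ to at most $C(na)^{3/4}\le Cm^{3/4}$.

**Step 2: the loss is rarely much below its mean.** Let $X$ and $\varepsilon$ now denote the design and errors of the first $j$ samples. The information density of $(\theta,\mathcal F)$ is
$$-\log\mathbb E_{\theta'}\exp\Big\{-\tfrac12\|X(\theta-\theta')\|^2-\langle\varepsilon,X(\theta-\theta')\rangle-\tfrac t2\|\theta-\theta'\|^2-\sqrt t\langle Z,\theta-\theta'\rangle\Big\},$$
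where $\theta'$ is drawn from the prior. By invariance, its mean given $\theta$ is constant.

Its gradients in $\varepsilon$ and $Z$ are $X\Delta$ and $\sqrt t\Delta$, with mean squares at most $ja$ and $ta$. Its gradient in $X$ is the posterior average of $(X\theta+\varepsilon-X\theta')\otimes(\theta-\theta')$. The residual of a posterior draw has the law of $\varepsilon$, so this gradient has mean square at most $4aj$. By the Gaussian Poincaré inequality, the information density has variance $O(m)$ for $t\le4n$.

Let $v=nm^{-1/4}$ and $W'=\sqrt v\,\theta+Z'$, and put $\iota=\log[p(W'\mid\theta)/p(W'\mid\mathcal F)]$, where $p$ denotes conditional densities. This is the difference of the information densities at precisions $t+v$ and $t$. So $\operatorname{Var}\iota=O(m)$, and $2\mathbb E\iota\ge vD(j,t+v)$. On the other hand,
$$\iota=\frac v2\|\Delta\|^2+\sqrt v\langle Z',\Delta\rangle+\log\frac{\varphi(W'-\sqrt v\,\mathbb E[\theta\mid\mathcal F])}{p(W'\mid\mathcal F)} .$$
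The last ratio has mean one, so the positive part of its logarithm has mean at most one. Consequently,
$$\mathbb E\big(D(j,t)-\|\Delta\|^2\big)_+\le D(j,t)-D(j,t+v)+C\sqrt m/v .$$
The integral over $[0,3n]$ is at most $va+Cn\sqrt m/v\le Cm^{3/4}$. With (9) and Step 1, this proves (8).

**Step 3: interpolation.** Let $\epsilon=m^{-1/8}$ and let $t_n$ be uniform on $[u,u+\epsilon n]$. Since $F$ is $a$-Lipschitz in $t$, replacing $u$ by $t_n$ changes either side of the lemma by $O(\epsilon m)$.

For the upper bound, fix $s$ and put $t_j=t_{j+1}+s$. Since $\log(1+x)-sx\le\psi(s)$,
$$F(j+1,t_{j+1})-F(j,t_j)\le\log(1+D(j,t_{j+1}))-sD(j,t_j)\le\psi(s)+D(j,t_{j+1})-D(j,t_j).$$
The last difference has mean at most $a/(\epsilon n)$. Summing over $j$ gives the upper bound.

For the lower bound, put $s_j=1/(1+D(j,t_{j+1}))$ and $t_j=t_{j+1}+s_j$. By concavity of $F$ in $t$,
$$F(j+1,t_{j+1})-F(j,t_j)\ge\psi(s_j)-\operatorname{err}(j,t_{j+1}).$$
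As $D(j,\cdot)$ is nonincreasing, each $t_j$ is an increasing function of $t_n$ with slope at least one. So $t_j$ has density at most $1/(\epsilon n)$ on $[0,3n]$. By (8), the errors sum to $O(m^{3/4}/\epsilon)$ in mean. Finally, with $\bar s=n^{-1}\sum_js_j$, we have $t_0=t_n+n\bar s$ and $\sum_j\psi(s_j)\ge n\psi(\bar s)$. Summing over $j$ completes the proof. ∎

**Lemma 5 (Information in a direct observation).** Assume Condition 1 and let $B$ be as in (2). Uniformly over $\|T\|^2\le Km$,
$$2I(B;B+Z)=\min_Q\{\mathcal E(Q)+H(Q)\}+o(m).$$

*Proof.* Constants here depend on $d$ and $K$.

**Step 1: side observations and Gaussian factors.** For $\Gamma_k\succeq0$ put
$$\theta_{t,\Gamma}=\big(\sqrt t\,B,\ (\sqrt{\bar p_k}\,V_k\Gamma_k^{1/2})_{k\le d}\big),\qquad \mathcal I(t,\Gamma)=\mathcal I(\theta_{t,\Gamma}).$$
Define $\widetilde{\mathcal I}$ in the same way, with $\sqrt{\bar p_k}V_k$ replaced everywhere by a standard Gaussian matrix $G_k$. By (F1), both functions are jointly concave in $(t,\Gamma)$.

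Couple the two models by the polar decomposition $G_k=\sqrt{\bar p_k}V_k\Theta_k$. Then $\mathbb E\Theta_k^2=I$ and
$$\mathbb E(\Theta_k-I)^2\preceq\mathbb E(\Theta_k^2-I)^2=\frac{r_k+1}{\bar p_k}I .$$
Replacing one mode at a time shows that the two signals differ by $o(m)$ in mean square, uniformly for $t\le1$ and $\Gamma_k$ bounded in operator norm. Both informations are $O(m)$ in that range. Lemma 3 therefore gives $\mathcal I=\widetilde{\mathcal I}+o(m)$ there.

**Step 2: upper bound.** Given $Q$, take $\Gamma_k=Q_k(I-Q_k)^{-1}$. Then
$$\widetilde{\mathcal I}(0,\Gamma)=\sum_k\bar p_k\log\det(I+\Gamma_k),$$
with gradient $\bar p_k(I-Q_k)$ in $\Gamma_k$. At $t=0$ the $G_k$ are independent under the posterior, and their posterior means have i.i.d. $N(0,Q_k)$ rows. The tensor is affine in each $G_k$, so (F1) gives $\partial_t\widetilde{\mathcal I}(0,\Gamma)=\mathcal E(Q)$. A concave function lies below its tangent plane. Hence
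$$\widetilde{\mathcal I}(1,0)\le\mathcal E(Q)+\sum_k\bar p_k\big[\log\det(I+\Gamma_k)-\operatorname{tr}Q_k\big]=\mathcal E(Q)+H(Q).$$

**Step 3: an overlap matrix.** The function $f(t,\Gamma)=\|\theta_{t,\Gamma}\|^2-\mathcal I(t,\Gamma)$ is convex, because its first term is deterministic and linear. It equals twice the mean log-likelihood ratio of the observations against pure noise. Write $f(t)=f(t,0)$. It remains to prove
$$f(1)\le\max_Q\{\xi(Q)-H(Q)\}+o(m). \tag{10}$$

Fix an integer $L\ge2$, and put $\epsilon=1/L$ and $\delta=\epsilon^2$. The derivative $f'$ is nondecreasing, with values in $[0,Km]$. So for some $t=(1-\delta)^i$ with $0\le i<L$, and $s=(1-\delta)t$,
$$f'(t)\le f'(s)+\epsilon Km,\qquad f(1)\le f(t)+\epsilon Km. \tag{11}$$

Let $Y=\sqrt sB+Z$ and $\bar B=\mathbb E[B\mid Y]$, so that $f'(s)=\mathbb E\|\bar B\|^2$. The last $\bar p_k$ rows of $\mathcal M_k(B)$ form a matrix of rank at most $r_k$, whose nuclear norm is at most $\sqrt{r_k}\|T\|$. The same nuclear norm bound holds for the corresponding matrix of $\bar B$. Let $P_k$ project onto the leading $Lr_k$ left singular vectors of the latter. The discarded part has squared norm at most $\epsilon\|T\|^2$. By Jensen's inequality,
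$$f'(s)\le\mathbb E\|[\![B;I\oplus P_k]\!]\|^2+d\epsilon Km\le\mathbb E\,\xi(Q)+C\epsilon m, \tag{12}$$
where $Q_k=(1-\epsilon)^2V_k^\top P_kV_k$.

**Step 4: the information cost of this overlap.** Let $\mathcal G$ be an $\epsilon$-net, in operator norm, of the tuples with $0\preceq\Gamma_k\preceq LI$. We can take $\log|\mathcal G|=O_\epsilon(\sum_kr_k^2)=o(m)$. For $\Gamma\in\mathcal G$ put
$$W_k^\Gamma=\sqrt{\delta\bar p_k}\,V_k\Gamma_k^{1/2}+Z_k,$$
using the same noise for all $\Gamma$. Let $\ell_\Gamma$ and $\ell_0$ be the log-likelihood ratios of $(Y,W^\Gamma)$ and of $Y$ against pure noise.

Given $V$, the variable $\ell_\Gamma$ is $O_\epsilon(\sqrt m)$-Lipschitz in the noise. By invariance, its conditional mean is $f(s,\delta\Gamma)/2$. Gaussian concentration gives
$$\mathbb E\max_{\Gamma\in\mathcal G}|2\ell_\Gamma-f(s,\delta\Gamma)|=o(m). \tag{13}$$

Given $Y$, the function
$$\pi(W)=\prod_k\epsilon^{Lr_k^2/2}\exp\{(1-\epsilon)\|P_kW_k\|^2/2\}$$
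is a probability density with respect to standard Gaussian measure. Thus $\mathbb E[\pi(W^\Gamma)e^{\ell_0-\ell_\Gamma}]=1$ for each $\Gamma$, and
$$\mathbb E\max_{\Gamma\in\mathcal G}\{\log\pi(W^\Gamma)+\ell_0-\ell_\Gamma\}\le\log|\mathcal G|. \tag{14}$$
The inequality $\|x+z\|^2\ge(1-\epsilon)\|x\|^2-L\|z\|^2$ gives
$$2\log\pi(W^\Gamma)\ge\delta\sum_k\bar p_k\langle\Gamma_k,Q_k\rangle-L\sum_k\big(\|P_kZ_k\|^2+r_k^2\log L\big).$$
The last sum does not depend on $\Gamma$ and has mean $o(m)$. Combining this with (13) and (14), every random $\Gamma\in\mathcal G$ satisfies
$$\delta\,\mathbb E\sum_k\bar p_k\langle\Gamma_k,Q_k\rangle\le\mathbb Ef(s,\delta\Gamma)-f(s)+o(m).$$

Convexity gives $f(s,\delta\Gamma)\le(1-\delta)f(t)+\delta f(0,\Gamma)$ and $f(t)-f(s)\le\delta f'(t)$. By Steps 1 and 2,
$$f(0,\Gamma)=\sum_k\bar p_k[\operatorname{tr}\Gamma_k-\log\det(I+\Gamma_k)]+o(m).$$
Substituting and dividing by $\delta$, we obtain
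$$\mathbb E\sum_k\bar p_k\big[\log\det(I+\Gamma_k)-\langle\Gamma_k,I-Q_k\rangle\big]\le f'(t)-f(t)+o(m).$$
The bracket equals $\operatorname{tr}h(Q_k)$ at $\Gamma_k=Q_k(I-Q_k)^{-1}\preceq LI$, and it is $r_k$-Lipschitz in operator norm. Choosing the nearest net point yields
$$f(t)\le f'(t)-\mathbb EH(Q)+\epsilon m+o(m).$$
With (11) and (12), this gives $f(1)\le\mathbb E[\xi(Q)-H(Q)]+C\epsilon m+o(m)$. Since $L$ is arbitrary, (10) follows. ∎
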